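# CRITICAL BANDWIDTHS FOR THE SMOOTHED BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuevas and Romo (1997) proved that the smoothed bootstrap of a smooth linear statistic, centered at its sample value, is valid for bandwidths $h=o(n^{-1/4})$. We determine how far this condition can be relaxed when the empirical measure may be replaced, before Gaussian smoothing, by any data-dependent probability measure. We work on the $d$-dimensional torus and require validity, in probability, for each influence function in $C^r$ and each positive density in $C^s$, where $r\ge1$ and $s\ge0$ are integers and $q=r+s\ge2$. For $d<2q$ the critical bandwidth is $n^{-1/(2q)}$, up to a logarithmic factor. For $d>2q$ and $s\ge\max(1,r-2)$, a valid scheme exists if and only if $h=O(n^{-\gamma})$ with $\gamma=\frac14-\frac{3(q-2)}{4(d+q)}$. For $d>2q$ and $s=0$ the critical exponent is $\frac14-\frac{r-2}{2d}$. The last two lower bounds follow from a theorem on the distance between resampled and observed points, which assumes no kernel structure.

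*Key words and phrases:* Smoothed bootstrap, bootstrap validity, data sharpening, plug-in property, nonnegative estimators, lower bounds.

## 1. Introduction

The smoothed bootstrap (Efron (1979)) draws artificial observations $X_1^0,\dots,X_n^0$ from a kernel estimate $P_n*K_h$, where $P_n$ is the empirical measure of a sample $X_1,\dots,X_n$ with density $f$. Working on the real line, Cuevas and Romo (1997, Lemma 2.1) showed that, conditionally on the data,

$$\sqrt n\Big(\frac1n\sum_{i=1}^n\Psi(X_i^0)-\frac1n\sum_{i=1}^n\Psi(X_i)\Big)\to N\big(0,\operatorname{Var}_f\Psi(X_1)\big)\quad\text{weakly.}\tag{1.1}$$

Their main hypotheses are that $\Psi$ is bounded with a bounded third derivative and that $h=o(n^{-1/4})$. Their validity theorem for differentiable functionals rests on (1.1). In their Remark 4 they suggest that some smallness of $h$ should be necessary.

For $P_n*K_h$ itself this is clear, because smoothing shifts the mean by a term of order $h^2$. But one can try to cancel the shift by reweighting the observations, by moving them, or by any other device. We therefore allow every resampling law of the form

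$$\hat P_n=Q_n*K_h,\tag{1.2}$$

where $K$ is the Gaussian kernel and $Q_n$ is an arbitrary probability measure computed from the data. How large can $h$ then be?

If (1.1) must hold for all densities, the exponent $1/4$ cannot be improved (Proposition 3.1). The answer changes for positive densities on the $d$-dimensional torus. Suppose that (1.1) is required for each such density in $C^s$ and each $\Psi\in C^r$, with integers $r\ge1$, $s\ge0$ and $q=r+s\ge2$. Theorem 2.1 shows that the critical bandwidth is $n^{-\gamma}$, where

$$\gamma=\begin{cases}\dfrac1{2q}, & d<2q,\\[2mm] \dfrac14-\dfrac{3(q-2)}{4(d+q)}, & d>2q,\ s\ge\max(1,r-2),\\[2mm] \dfrac14-\dfrac{r-2}{2d}, & d>2q,\ s=0.\end{cases}\tag{1.3}$$

In the second case we obtain the exact order of $h$ as well as its exponent. For $r=3$, the smoothness used by Cuevas and Romo, the theorem covers every $d$ and every $s$.

If $Q_n$ could be signed, the shift could be made negligible with $h=n^{-1/(2q)}$ in any dimension. The last two lines of (1.3) thus measure the cost of having a law from which one can sample.

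The second line has a simple interpretation. The variance $h^2$ added by smoothing must be removed by transferring mass between observations. Pairs at distance $\ell\ll n^{-1/d}$ involve only a fraction $n\ell^d$ of the sample, so they can remove a variance of order $n\ell^{d+2}$ at most. A correction made at scale $\ell$ leaves a bias of order $h^2\ell^{q-2}$. The equations $h^2=n\ell^{d+2}$ and $h^2\ell^{q-2}=n^{-1/2}$ give the stated exponent.

Section 2 contains the main theorem and two reductions. The necessary conditions are proved in Section 3 and the schemes are constructed in Section 4. Section 5 gives examples and describes what remains open.

### 1.1 Smoothing and positivity: some background

Estimators of type (1.2) are well established. They include the shrunk smoothed bootstrap (Silverman and Young (1987)), weighted kernel estimators (Hall and Turlach (1999)) and data sharpening (Choi and Hall (1999), Hall and Minnotte (2002)). The last three papers reduce the bias of a density estimator while keeping it nonnegative, in the usual regime where each kernel window contains many observations. When $d>2q$, a window of the critical size around a typical observation contains no other one.

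Validity in the sense of (1.1) is a version of the plug-in property of Bickel and Ritov (2003). Signed kernels achieve it because the smoothness of $f$ and that of $\Psi$ add up in the bias; see Newey *et al.* (2004) and Giné and Nickl (2008). Sufficiency in the first line of (1.3) is essentially this known fact. Tang and Westling (2024) give sufficient conditions for smoothed resampling of general asymptotically linear estimators.

On the negative side, Bickel and Ritov (2003) showed that a rate-optimal estimator cannot be plugged efficiently into all bounded linear functionals. Derumigny and Schmidt-Hieber (2023) proved general bias–variance lower bounds. Neither obstruction comes from positivity.

The distance between generated and observed points has been studied in generative modeling. Vardanyan *et al.* (2024) construct rate-optimal generators at Wasserstein distance of order $n^{-1/d}$ from the data, $d$ being a latent dimension. On the prices of novelty and privacy, see also the preprint *Copying up to coincidence* (2026). Theorem 3.1 below shows that root-$n$ accuracy for smooth linear functionals can force a polynomially smaller scale. We know of no earlier derivation of the last two lines of (1.3).

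Several ingredients of our proofs are borrowed. Quadratic test functions for positive operators go back to Korovkin (1960). Category arguments were used for the bootstrap by Putter and van Zwet (1996). Choosing the density and the test function together at random is in the spirit of Bickel and Ritov (2003), and our polynomial extrapolation is related to the moment matching of Lepski *et al.* (1999). The U-statistic correction in Section 4 is modeled on Robins *et al.* (2008).

## 2. Validity and critical bandwidths

Fix $d\ge1$ and integers $r\ge1$, $s\ge0$ with $q=r+s\ge2$. The observations take values in $\mathbb T=\mathbb R^d/\mathbb Z^d$, and functions on $\mathbb T$ are identified with periodic functions. The space $C^r$ consists of the $r$ times continuously differentiable functions, with its usual norm. We write $\mathcal D_s$ for the set of strictly positive densities in $C^s$, with the $C^s$ metric.

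Throughout, $K_h$ is the $N(0,h^2\mathrm{Id})$ density and $\Psi_h=K_h*\Psi$. The law with density $f$ is denoted by $P$, and $\mu\Psi=\int\Psi\,d\mu$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**DEFINITION 2.1.** A *scheme* is a sequence of probability measures $\hat P_n$ on $\mathbb T$ that depend measurably on $X_1,\dots,X_n$ and, possibly, on an independent randomization. The $X_i^0$ are drawn independently from $\hat P_n$.

The scheme is *valid* if (1.1) holds in probability for each fixed $f\in\mathcal D_s$ and $\Psi\in C^r$. It *has bandwidth* $h=h_n$, a nonrandom positive sequence, if (1.2) holds for some scheme $Q_n$. The sequence $h_n$ is *admissible* if some valid scheme has that bandwidth.

Since Gaussian kernels form a semigroup, a scheme with bandwidth $h$ also has every smaller bandwidth.

**THEOREM 2.1.**

(a) *Let $d<2q$. Every $h_n=O(n^{-1/(2q)})$ is admissible, and every admissible sequence is $O(n^{-1/(2q)}\sqrt{\log n})$.*

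(b) *Let $d>2q$ and $s\ge\max(1,r-2)$. Then $h_n$ is admissible if and only if*

$$h_n=O\Big(n^{-\frac14+\frac{3(q-2)}{4(d+q)}}\Big).$$

(c) *Let $d>2q$ and $s=0$. Then $n^{-\alpha}$ is admissible for $\alpha>\frac14-\frac{r-2}{2d}$ and is not admissible for $\alpha<\frac14-\frac{r-2}{2d}$.*

(d) *Let $d=2q$, and let $s=0$ or $s\ge r-2$. Then $n^{-\alpha}$ is admissible for $\alpha>1/d$ and is not admissible for $\alpha<1/d$.*

The proof is completed at the end of Section 4. It is based on the shift

$$\beta_n(\Psi)=\hat P_n\Psi-P_n\Psi .$$

**LEMMA 2.1.** *A scheme is valid if and only if $\beta_n(\Psi)=o_P(n^{-1/2})$ for all $f\in\mathcal D_s$ and $\Psi\in C^r$.*

**PROOF.** The conditional law in (1.1) has mean $\sqrt n\beta_n(\Psi)$ and variance at most $\|\Psi\|_\infty^2$. If laws with bounded variances converge weakly, their means are bounded by Chebyshev's inequality, and then converge to the limiting mean by uniform integrability. This proves necessity.

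Conversely, the condition applied to $\Psi$ and $\Psi^2$ shows that the conditional mean tends to $0$ and the conditional variance to $\operatorname{Var}_f\Psi(X_1)$. Lindeberg's theorem applies because $\Psi$ is bounded. ∎

The lower bounds need only the following weaker assumption.

**(C)** $\beta_n(\Psi)=O_P(n^{-1/2})$ for each $f\in\mathcal D_s$ and $\Psi\in C^r$.

Equivalently, $\hat P_n\Psi$ is a root-$n$ consistent estimator of $P\Psi$. Although (C) is pointwise, it implies some uniformity.

**LEMMA 2.2.** *Assume (C). Let $\mathcal O\subset\mathcal D_s$ be nonempty and open, and let $\eta>0$. There are a nonempty open set $\mathcal O'\subset\mathcal O$ and $M<\infty$ such that*

$$\Pr\nolimits_f\big\{\sqrt n|\beta_n(\Psi)|>M\|\Psi\|_{C^r}\big\}\le\eta\quad\text{for all } n,\ f\in\mathcal O',\ \Psi\in C^r.\tag{2.1}$$

*The same holds if $\mathcal D_s$ is replaced, here and in (C), by the set of all densities with the $L_1$ metric.*

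**PROOF.** For $j\in\mathbb N$, consider the set of pairs $(f,\Psi)\in\mathcal O\times C^r$ such that

$$E_f\min\big(1,\sqrt n|\beta_n(\Psi)|/j\big)\le\eta/2\quad\text{for all }n.$$

It is relatively closed, since $\beta_n$ is linear with $|\beta_n(\Psi)|\le2\|\Psi\|_\infty$ and the law of the sample is continuous in $f$ in total variation. By (C), these sets cover $\mathcal O\times C^r$, which is an open subset of a complete metric space.

By Baire's theorem, one of them contains a set $\mathcal O'\times\{\Psi:\|\Psi-\Psi_0\|_{C^r}\le\epsilon\}$. For $\|\Psi\|_{C^r}=\epsilon$, write $\Psi=(\Psi_0+\Psi)-\Psi_0$. This gives (2.1) with $M=2j/\epsilon$. ∎

## 3. Necessary conditions

We begin with two bounds that hold in every dimension.

**PROPOSITION 3.1.** *Consider a scheme with bandwidth $h$.*

(i) *If (C) holds, then $h=O(n^{-1/(2q)}\sqrt{\log n})$.*

(ii) *If (C) holds for every density on $\mathbb T$, then $h=O(n^{-1/4})$.*

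**PROOF.** Take $\mathcal O'$ from Lemma 2.2 with $\eta=1/4$.

(i) Fix $f_0\in\mathcal O'$ and let $\Psi(x)=\cos(2\pi jx_1)$. For small $c$, both densities $f_0\pm cj^{-s}\Psi$ belong to $\mathcal O'$ for all $j\ge1$. One of them satisfies $|P\Psi|\ge cj^{-s}/2$. On the other hand, (1.2) implies $|\hat P_n\Psi|\le\exp(-2\pi^2j^2h^2)$. By (2.1) and Chebyshev's inequality,

$$cj^{-s}/2\le Cj^rn^{-1/2}+\exp(-2\pi^2j^2h^2).$$

Choose $j=\lfloor c'n^{1/(2q)}\rfloor$ with $c'$ small. The exponential is then at least $cj^{-s}/4$, which proves (i).

(ii) For some $\mu>0$, some $\epsilon\in(0,1/4)$ and all large $n$, the $L_1$-open set $\mathcal O'$ contains a density giving mass $\mu$ to $\{|x|\le1/n\}$ and mass $1-\mu$ to $\{|x|\ge2\epsilon\}$. Let $0\le\chi\le1$ be smooth, equal to $1$ for $|x|\le\epsilon$ and to $0$ for $|x|\ge2\epsilon$.

Under these densities, $P_n\chi\to\mu$ in probability and $P_n(|x|^2\chi)\le n^{-2}$. So, by (2.1), with positive probability

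$$\hat P_n\chi\ge\mu/2\quad\text{and}\quad\hat P_n(|x|^2\chi)\le Cn^{-1/2}.$$

Markov's inequality then gives $\hat P_n\{|x|\le C'n^{-1/4}\}\ge\mu/4$. The claim follows because the density of $\hat P_n$ is at most $C\max(1,h^{-d})$. ∎

The main result of this section does not assume (1.2). For integers $k\ge1$ put

$$\gamma_k=\frac14-\frac{(2k+1)(r+ks-2)}{4\{k(d+s)+r\}}.\tag{3.1}$$

Thus $\gamma_1$ is the second exponent in (1.3). If $s=0$, then $\gamma_k$ tends to the third one as $k\to\infty$.

**THEOREM 3.1.** *Let $\hat P_n$ be any scheme satisfying (C). Suppose that $k\ge2$ is even, or that $k=1$ and $s\ge1$. Assume $d>2(r+ks)$ and $\rho_nn^{\gamma_k}\to\infty$, and let*

$$N(y)=\#\{i\le n:|y-X_i|\le\rho_n\}.$$

*Then, for every nonempty open $\mathcal O\subset\mathcal D_s$,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal O}E_fN(X_1^0)\ge1.$$

*If $k$ is even, then also $\sup_{f\in\mathcal O}\Pr_f\{N(X_1^0)\ge1\}\to1$.*

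*Remark 1.* For a new observation from $f$, the expected value of $N$ is $O(n\rho_n^d)$. The hypotheses imply $\gamma_k>1/d$ (see (3.2) below), so this tends to zero when $\rho_n$ is close to $n^{-\gamma_k}$. The theorem therefore detects near-copies of the data in the bootstrap sample.

The idea of the proof is to apply (2.1) to a test function that measures closeness to the sample. Such a function depends on the data, so this cannot be done directly. We shall instead represent it as the posterior mean of a test function chosen before the data are drawn.

Shrinking $\mathcal O$, we may assume that its members are bounded by a constant $D$. Divide $\mathbb T$ into cubic cells of side $\ell$, where

$$1/\ell=\big\lceil n^{(2k+1)/(2k(d+s)+2r)}\big\rceil,$$

and put $\lambda=n\ell^d$. Since $d>2(r+ks)$,

$$\lambda=O(n^{-c}),\qquad n^{-1/2}\ell^{-r-ks}\asymp\lambda^k,\qquad \ell^2\lambda^k\asymp n^{-2\gamma_k}.\tag{3.2}$$

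Let $R$ be the largest number of observations in a cell. We can fix an integer $m$ such that, uniformly over $\mathcal O$,

$$\Pr\nolimits_f\{R>m\}\le\ell^{-d}(D\lambda)^{m+1}=o(1/n).\tag{3.3}$$

For $y\in\mathbb T$, let $\bar y\in[0,1)^d$ be its rescaled position in its cell. Fix $\delta\in(0,1)$. Choose smooth functions $\chi,\zeta$ with values in $[0,1]$ and compact support in $(0,1)^d$, such that $\int\chi\ge1-\delta$ and $\zeta=1$ on the support of $\chi$. Write $\bar\chi(y)=\chi(\bar y)$.

For $\tau\in[0,1]$, define

$$v_i(y)=\zeta(\bar X_i)\big(\tau-|\bar X_i-\bar y|^2/d\big)$$

if $X_i$ is in the cell of $y$, and $v_i(y)=0$ otherwise. Here $|\bar X_i-\bar y|$ is the Euclidean distance in the unit cube. Let $S_j(y)$ be the $j$-th elementary symmetric function of $v_1(y),\dots,v_n(y)$, with $S_0=1$. Our data-dependent test functions have the form

$$F=\bar\chi\sum_{j=0}^kc_jS_j,\qquad|c_j|\le2,\tag{3.4}$$

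where $\tau$ and the $c_j$ are nonrandom but may depend on $n$.

**LEMMA 3.1.** *Under the hypotheses of Theorem 3.1, there are priors $\pi_n$ on $\mathcal O$ and data-dependent functions $Z$ on $\mathbb T$ with the following property. If $f$ is drawn from $\pi_n$ and the sample from $f$, then with probability at least $1-\delta-o(1)$,*

$$R\le m,\qquad2^{-m}\le Z\le2^m,\qquad\|Z-1\|_\infty\le C\ell^s,\tag{3.5}$$

$$|\beta_n(F/Z)|\le C\lambda^k,\qquad|\beta_n(\bar\chi)|\le C\lambda^k.\tag{3.6}$$

**PROOF.** *An interpolation identity.* Let $\mathcal V$ be the finite-dimensional space of products of $\zeta$ with polynomials of degree at most two. Fix a basis, and let $G\subset\mathcal V$ be a product grid with $m+1$ points in each coordinate. Let $\Lambda_g$, $g\in G$, be its Lagrange polynomials, and let $\Lambda_{g,j}$ be their homogeneous parts of degree $j$.

For any $a>0$ and at most $m$ points $x_i$, the map $v\mapsto\prod_i(1+av(x_i))$ is a polynomial of degree at most $m$ on $\mathcal V$. It therefore equals its Lagrange interpolant. Comparing homogeneous parts, we obtain

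$$\sum_{g\in G}\Lambda_{g,j}(v)\prod_i\big(1+ag(x_i)\big)=a^j\sum_{i_1<\dots<i_j}v(x_{i_1})\cdots v(x_{i_j}).\tag{3.7}$$

*The prior.* Put $p_0=3^{-m}/|G|$. Apply Lemma 2.2 with $\eta=p_0\delta/192$, and fix $f_0\in\mathcal O'$. Given a family $\mathbf g=(g_A)$, with one element of $G$ for each cell $A$, define

$$f_{\mathbf g}(x)=z_{\mathbf g}^{-1}f_0(x)\big(1+ag_A(\bar x)\big),\qquad x\in A,$$

where $a=a_0\ell^s$ and $z_{\mathbf g}$ is the normalizing constant. The $C^s$ distance from $f_{\mathbf g}$ to $f_0$ is $O(a_0)$, uniformly in $n$ and $\mathbf g$. Choose the constant $a_0$ so small that every $f_{\mathbf g}$ lies in $\mathcal O'$ and $a|g|\le1/2$ for all $g\in G$.

Give $\mathbf g$ a prior probability proportional to $z_{\mathbf g}^n$. This cancels the normalizing constant in the likelihood. Hence, given the data and the randomization of the scheme, the $g_A$ are independent, with

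$$\Pr\{g_A=g\mid\text{data}\}=\frac1{|G|Z_A}\prod_{X_i\in A}\big(1+ag(\bar X_i)\big).\tag{3.8}$$

Here $Z_A$ is the average of the product over $g\in G$. Let $Z=Z_A$ on $A$. When $R\le m$, the bounds (3.5) hold and every probability in (3.8) is at least $p_0$.

*The test function.* For $y\in A$ put

$$\Psi_{\mathbf g}(y)=|G|\,\bar\chi(y)\sum_{j=0}^kc_ja^{-j}\Lambda_{g_A,j}\Big(\zeta(\cdot)\big(\tau-|\cdot-\bar y|^2/d\big)\Big).$$

This function does not depend on the data. On each cell it is $\chi(\bar y)$ times a polynomial in $\bar y$ of bounded degree with coefficients $O(a^{-k})$. Hence $\|\Psi_{\mathbf g}\|_{C^r}\le C\ell^{-r-ks}$. By (3.7) and (3.8), its posterior mean is exactly $F/Z$ when $R\le m$.

Let $Y=\beta_n(\Psi_{\mathbf g})$. Applying (2.1) for each $\mathbf g$ and using (3.2), we find $T=O(\lambda^k)$ such that $\Pr\{|Y|>T\}\le\eta$. By Markov's inequality, with probability at least $1-\delta/2$,

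$$\Pr\{|Y|>T\mid\text{data, randomization}\}<p_0/96.\tag{3.9}$$

*Passing to the posterior mean.* Condition on data and randomization for which $R\le m$ and (3.9) hold. Then $Y-EY$ is a sum of independent centered variables $\xi_A$, one for each cell.

Each value of $\xi_A$ has probability at least $p_0$. Thus $\xi_A^2\le E\xi_A^2/p_0$, and so $E\xi_A^4\le(E\xi_A^2)^2/p_0$. It follows that

$$E(Y-EY)^4\le\frac3{p_0}(\operatorname{Var}Y)^2,\qquad EY^4\le\frac{24}{p_0}(EY^2)^2.$$

The Paley–Zygmund inequality gives $\Pr\{Y^2\ge EY^2/2\}\ge p_0/96$. Together with (3.9), this forces $EY^2\le2T^2$. Therefore

$$|\beta_n(F/Z)|=|EY|\le\sqrt2\,T.$$

Finally, $\bar\chi$ is nonrandom and $\|\bar\chi\|_{C^r}\le C\ell^{-r}$. By (2.1), the second bound in (3.6) fails with probability at most $\eta\le\delta/2$. ∎

**PROOF OF THEOREM 3.1.** Put $t=\min(1,\rho_n/\ell)$, so that $\lambda^k/t^2\to0$ by (3.2). Let $R_i$ be the number of other observations in the cell of $X_i$. Uniformly over $\mathcal O$,

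$$ER_i=O(\lambda),\qquad\Pr\{R_i\ge k\}=O(\lambda^k),\qquad P_n\bar\chi\ge1-D\delta-o_P(1).\tag{3.10}$$

We work under the prior of Lemma 3.1, on the event where (3.5) and (3.6) hold.

*The case $k=1$, $s\ge1$.* Take $\tau=t^2/d$ and $F=\bar\chi S_1$. We have $-1\le v_i\le\tau$, and $v_i(y)\le0$ unless $|y-X_i|\le\rho_n$. Hence

$$F\le\tau N,\qquad F(X_i)\ge\tau\bar\chi(X_i)-R_i.$$

Since $s\ge1$, the function $Z$ tends to $1$ uniformly. Consequently,

$$(1+o(1))\,\tau\hat P_nN\ \ge\ \hat P_n(F/Z)\ \ge\ P_n(F/Z)-C\lambda\ \ge\ (1-o(1))\,\tau P_n\bar\chi-O_P(\lambda).$$

Dividing by $\tau$ gives $\hat P_nN\ge1-D\delta-o_P(1)$.

*The case of even $k$.* Take $\tau=1$, so that $0\le v_i\le1$, and let

$$F=\bar\chi\Big(\sum_{j=0}^k(-1)^jS_j+t^2S_2\Big).$$

Apply Bonferroni's inequality to independent events with probabilities $v_i$. It shows that the alternating sum is at least $\prod_i(1-v_i)$. Equality holds in cells with at most $k$ observations. In particular $F\ge0$.

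Suppose that $N(y)=0$. Then $1-v_i(y)\ge t^2/d$ for every $i$. If at most one $v_i(y)$ exceeds $1/2$, the product is at least $2^{-m}t^2/d$. Otherwise $S_2(y)\ge1/4$. Thus

$$F\ge ct^2\,\bar\chi\,\mathbf 1\{N=0\}.$$

At an observation with $\bar\chi(X_i)>0$ we have $v_i(X_i)=1$, so the product vanishes. Hence

$$F(X_i)\le C\,\mathbf 1\{R_i\ge k\}+Ct^2\,\mathbf 1\{R_i\ge1\}.$$

By (3.5), (3.6) and (3.10),

$$\hat P_n\big(\bar\chi\,\mathbf 1\{N=0\}\big)=O_P(\lambda^k/t^2+\lambda)=o_P(1).$$

Also $\hat P_n(1-\bar\chi)\le D\delta+o_P(1)$. Therefore $\hat P_n\{N\ge1\}\ge1-D\delta-o_P(1)$.

In both cases the quantity bounded below is nonnegative, and the bound holds on an event of probability at least $1-\delta-o(1)$. Take expectations, bound the prior average by the supremum over $\mathcal O$, and let $\delta\to0$. ∎

**COROLLARY 3.1.** *Let $k$ and $d$ be as in Theorem 3.1. If a scheme with bandwidth $h_n$ satisfies (C), then $h_n=O(n^{-\gamma_k})$.*

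**PROOF.** Suppose that $h_nn^{\gamma_k}\to\infty$ along a subsequence. Since $\ell n^{\gamma_k}\to\infty$, we may replace $h_n$ by $\min(h_n,\ell)$. Choose $\rho_n$ such that $\rho_nn^{\gamma_k}\to\infty$ and $\rho_n=o(h_n)$ along the subsequence.

Tile $\mathbb R^d$ by cubes of side $h$. Each contains at most $2^dR$ points of the periodized sample. Summing the Gaussian tails over these cubes gives, for $\rho_n\le h$,

$$\hat P_nN\le\sup_z\,(K_h*N)(z)\le C(\rho_n/h)^dR.$$

By (3.3), $\sup_{f\in\mathcal O}E_fR$ is bounded. So $\sup_{f\in\mathcal O}E_fN(X_1^0)\to0$ along the subsequence, contrary to Theorem 3.1. ∎

## 4. Valid schemes with large bandwidths

In each construction we set $Q_n=P_n$ whenever the proposed formula is undefined or does not give a probability measure. We shall check that this happens with probability tending to zero.

Fix an even smooth function $W$, supported in the unit ball, with $\int W=1$ and vanishing moments of orders $1,\dots,q$. Let $W_\ell=\ell^{-d}W(\cdot/\ell)$. For $0<h\le\ell<1/2$ define

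$$L=\sum_{j=1}^q\frac{(-h^2/2)^j}{j!}\Delta^jW_\ell,\qquad\kappa=h^2/\ell^2,$$

where $\Delta$ is the Laplacian. The kernel $L$ is even, has integral zero and is supported in the ball of radius $\ell$. Moreover,

$$|L|\le C\kappa\ell^{-d},\qquad L=h^2\Delta V\ \text{ for a smooth $V$ with }\int|V|\le C.\tag{4.1}$$

**LEMMA 4.1.** *Let $f\in C^s$ and $\Psi\in C^r$. As $\ell\to0$, uniformly in $h\le\ell$,*

$$\int(\Psi_h+L*\Psi_h-\Psi)f=o(h^2\ell^{q-2}),\tag{4.2}$$

$$\int\big((W_\ell+L)*\Psi_h-\Psi\big)f=o(\ell^q).\tag{4.3}$$

*For integers $0\le t\le r$ and $v\in C^t$,*

$$\Big|\int v\,(f-W_\ell*f)\Big|\le C\ell^{s+t}\|v\|_{C^t}\|f\|_{C^s}.\tag{4.4}$$

**PROOF.** The function $u(z)=\int\Psi(x-z)f(x)\,dx$ belongs to $C^q$, since $r$ derivatives can be placed on $\Psi$ and $s$ on $f$. For every $\epsilon>0$, its Taylor remainder of order $q$ at zero is at most $\epsilon|z|^q+C_\epsilon|z|^{q+1}$.

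The left side of (4.2) is $\int u\,d\mu$, where $\mu=K_h*(\delta_0+L)-\delta_0$. On polynomials of degree at most $q$, convolution with $K_h$ acts as $e^{h^2\Delta/2}$, and convolution with $\delta_0+L$ acts as $e^{-h^2\Delta/2}$. So $\mu$ annihilates these polynomials. For $j=q,q+1$,

$$\int|z|^j\,d|\mu|\le C(h^j+\kappa\ell^j)\le Ch^2\ell^{j-2}.$$

This proves (4.2).

The measures $K_h*(W_\ell+L)-\delta_0$ and $\delta_0-W_\ell$ annihilate the same polynomials and have $j$-th absolute moments $O(\ell^j)$. The first gives (4.3). The second gives (4.4), on replacing $\Psi$ by $v$ and $q$ by $s+t$. ∎

We also use a standard estimate. If $W'$ is a fixed smooth kernel with compact support, $f$ is bounded, $b\to0$ and $nb^d\ge\log n$, then

$$\|W'_b*(P_n-P)\|_\infty=O_P\Big(\sqrt{\log n/(nb^d)}\Big).\tag{4.5}$$

It follows from Bernstein's inequality on a grid of polynomial size.

**THEOREM 4.1.** *If $d<2q$, then $h=Mn^{-1/(2q)}$ is admissible for every $M>0$.*

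**PROOF.** Take $\ell=h$ and let $Q_n$ have density $(W_h+L)*P_n$. This is a kernel estimator with a fixed kernel of integral one. By (4.5) it converges uniformly to $f$ in probability, so it is positive with probability tending to one.

On that event, $\beta_n(\Psi)$ is the sample mean of $(W_h+L)*\Psi_h-\Psi$, a function tending uniformly to zero. This sample mean has variance $o(1/n)$, and its expectation is $o(n^{-1/2})$ by (4.3). Lemma 2.1 applies. ∎

*Remark 2.* The condition $d<2q$ was used only to make $Q_n$ nonnegative.

For $d\ge2q$ we shall reweight the observations. Split the indices into $I=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $J$, with empirical measures $P_I$ and $P_J$. Define $B$ by

$$1/B=\big\lfloor(n/\log^2n)^{1/d}\big\rfloor.$$

**LEMMA 4.2.** *There are smooth functions $\phi_i$, $i\in I$, depending only on $(X_i)_{i\in I}$, with the following property. Put $\Pi\varphi=\sum_{i\in I}\varphi(X_i)\phi_i$. For each $f\in\mathcal D_0$, with probability tending to one, $\Pi1=1$ and*

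$$\|\varphi-\Pi\varphi\|_{C^t}\le CB^{r-t}\|\varphi\|_{C^r}\qquad(\varphi\in C^r,\ 0\le t\le r),\tag{4.6}$$

$$\sum_{j=1}^n\ \sup_{|y-X_j|\le B}|\phi_i(y)|\le C_0\qquad(i\in I),\tag{4.7}$$

*where $C_0$ depends only on $d$ and $r$.*

**PROOF.** Divide $\mathbb T$ into cubes $A$ of side $B$, with centers $z_A$. Take an orthonormal basis of the polynomials of degree less than $r$ on the unit cube. Let $p_A$ be the vector of these polynomials in the rescaled coordinates of $A$.

Since $nB^d\ge\log^2n$ and $f$ is positive and uniformly continuous, Bernstein's inequality gives, uniformly in $A$,

$$G_A:=\sum_{i\in I,\,X_i\in A}p_A(X_i)p_A(X_i)^{\mathsf T}=|I|B^df(z_A)\big(\mathrm{Id}+o_P(1)\big).$$

Likewise, $A$ contains $nB^df(z_A)(1+o_P(1))$ of the $n$ observations.

Let $(\theta_A)$ be a partition of unity formed by rescaled translates of one smooth function, with $\theta_A$ supported in $A$ and its adjacent cubes. For $X_i\in A$ put

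$$\phi_i=\theta_A\,p_A^{\mathsf T}G_A^{-1}p_A(X_i).$$

Then $|\phi_i|\le C/(nB^df(z_A))$, while at most $CnB^df(z_A)$ terms in (4.7) are nonzero. Both constants depend only on $d$ and $r$. This proves (4.7).

We have $\Pi\varphi=\sum_A\theta_A\hat\varphi_A$, where $\hat\varphi_A$ is the least squares polynomial fit on $A$. The fit reproduces polynomials of degree less than $r$, so $\Pi1=1$.

Subtract from $\varphi$ its Taylor polynomial of degree $r-1$ at $z_A$. Near $A$ the remainder is $O(B^r\|\varphi\|_{C^r})$, and so are the coefficients of its fit. Thus the derivatives of order $t$ of $\varphi-\hat\varphi_A$ are $O(B^{r-t}\|\varphi\|_{C^r})$ on the support of $\theta_A$. Leibniz's rule gives (4.6). ∎

The two remaining schemes have the form

$$Q_n\varphi=P_n\varphi+P_J(L*\Pi\varphi)+U(\varphi-\Pi\varphi),\qquad U\psi=\sum_{j\in J}w_j\psi(X_j).\tag{4.8}$$

The scale $\ell\le B$ may depend on $(X_i)_{i\in I}$ and will satisfy $\kappa=o_P(1)$. Note that $Q_n1=1$.

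The mass of $Q_n$ at $X_j$, $j\in J$, is $1/n+w_j$. Its mass at $X_i$, $i\in I$, is $1/n+P_J(L*\phi_i)-U\phi_i$. By (4.1) and (4.7), the latter differs from $1/n$ by at most $C\kappa/n+C_0\max_j|w_j|$. So $Q_n$ is a probability measure once $\kappa$ is small and

$$\max_{j\in J}|w_j|\le\frac1{2(1+C_0)n}.\tag{4.9}$$

Put $\psi=\Psi_h-\Pi\Psi_h$. Since $\hat P_n\Psi=Q_n\Psi_h$,

$$\begin{aligned}\beta_n(\Psi)={}&(P_n-P)(\Psi_h-\Psi)+(P_J-P)(L*\Pi\Psi_h)\\&+P(\Psi_h+L*\Psi_h-\Psi)+\{U\psi-P(L*\psi)\}.\end{aligned}$$

The first two terms are centered means of functions whose supremum norms tend to zero; for the second, condition on $(X_i)_{i\in I}$. By (4.2),

$$\beta_n(\Psi)=U\psi-P(L*\psi)+o_P\big(n^{-1/2}+h^2\ell^{q-2}\big).\tag{4.10}$$

**THEOREM 4.2.** *Let $s=0$ and $d\ge2r$. If $h^2B^{r-2}=o(n^{-1/2})$, then $h$ is admissible.*

**PROOF.** Take $\ell=B$ and $U=0$. Since $B^r\ge n^{-1/2}$, the hypothesis implies $\kappa\to0$. By (4.1) and (4.6),

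$$|P(L*\psi)|\le C\kappa B^r=Ch^2B^{r-2}.$$

Now apply (4.10) and Lemma 2.1. ∎

For smoother densities we can use the rare pairs of observations that are much closer than $n^{-1/d}$.

**THEOREM 4.3.** *Let $d\ge2q$ and $s\ge\max(1,r-2)$. If $\alpha\ge\gamma_1$ and $\alpha>1/d$, then $h=Mn^{-\alpha}$ is admissible for every $M>0$.*

**PROOF.** *Construction.* Let $b=(\log n/n)^{1/(d+2s)}$, and define the pilot estimator $\tilde f=W_b*P_I$ and its error $e=f-\tilde f$. Taylor's formula and (4.5), applied to $W$ and its derivatives, give

$$\|e\|_{C^t}=O_P(b^{s-t})\quad(t\le s),\qquad\|\tilde f\|_{C^t}=O_P\big(b^{-\max(t-s,0)}\big).\tag{4.11}$$

In particular, $\min\tilde f\to\min f>0$ in probability and $\|1/\tilde f\|_{C^s}=O_P(1)$.

For a large constant $\Gamma$, define $\ell$ by

$$n\ell^{d+2}\min\tilde f=\Gamma h^2.$$

With probability tending to one,

$$\kappa\asymp n\ell^d\asymp n^{-2(\alpha d-1)/(d+2)},\qquad h\le\ell\le B\le b.\tag{4.12}$$

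Put $\ell_1=n^{-3/(2d+2q)}$. The assumption $\alpha\ge\gamma_1$ gives

$$\ell=O_P(\ell_1),\qquad h^2\ell_1^{q-2}=O(n^{-1/2}).\tag{4.13}$$

We use (4.8) with the weights

$$w_i=\frac1{|J|(|J|-1)}\sum_{j\in J\setminus\{i\}}H(X_i,X_j),\qquad i\in J,$$

where, with $L$ and $W_\ell$ periodized,

$$H(x,y)=\frac{L(x-y)}{\tilde f(x)}-\frac{(L*\tilde f)(x)}{\tilde f(x)^2}\big\{W_\ell(x-y)-\tilde f(x)\big\}.$$

*Positivity.* By (4.1), (4.11) and $s\ge1$, for each fixed $j\ge0$,

$$\|L*\tilde f\|_{C^j}\le Ch^2\|\tilde f\|_{C^{j+2}}=O_P(h^2b^{-j-1}).\tag{4.14}$$

In particular $\|L*\tilde f\|_\infty=o_P(\kappa)$. Since $\kappa\ell^{-d}=n\min\tilde f/\Gamma$, we obtain

$$|H(x,y)|\le\big(C/\Gamma+o_P(1)\big)\,n\,\mathbf 1\{|x-y|\le\ell\}+o_P(\kappa),\tag{4.15}$$

uniformly in $x,y$, with $C$ independent of $f$.

By (4.12) and a union bound as in (3.3), there is an integer $m$, depending only on $\alpha$ and $d$, such that with probability tending to one no observation has more than $m$ others within distance $\ell$. Hence

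$$n\max_i|w_i|\le Cm/\Gamma+o_P(1).$$

A sufficiently large $\Gamma$, independent of $f$, gives (4.9) with probability tending to one.

*Variance.* Conditionally on $(X_i)_{i\in I}$, the quantity $U\psi$ is a U-statistic with kernel $\psi(x)H(x,y)$. By (4.12) and (4.15), integrating this kernel against $P$ in either variable gives a function that is uniformly $O_P(\kappa)$. The second moment of the kernel is $O_P(n^2\ell^d)=O_P(n\kappa)$. Hoeffding's variance formula therefore bounds the conditional variance by

$$O_P(\kappa^2/n+\kappa/n)=o_P(1/n).$$

*Bias.* Since $L$ is even, $P(L*\psi)=\int\psi\,(L*f)$. Also,

$$\int H(\cdot,y)f(y)\,dy=\frac{L*f}{\tilde f}-\frac{L*\tilde f}{\tilde f^2}\big\{e-(f-W_\ell*f)\big\}.$$

Substituting $f=\tilde f+e$, we find that the conditional mean of $U\psi-P(L*\psi)$ equals

$$\int\frac{\psi e}{\tilde f}\,(L*e)\ -\ \int\frac{\psi e^2}{\tilde f^2}\,(L*\tilde f)\ +\ \int v\,(f-W_\ell*f),\qquad v=\frac{\psi f\,(L*\tilde f)}{\tilde f^2}.\tag{4.16}$$

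In the first integral, use $L=h^2\Delta V$ and integrate by parts once. By (4.6), (4.11) and $B\le b$, its absolute value is at most

$$Ch^2\|\psi e/\tilde f\|_{C^1}\|e\|_{C^1}=O_P(h^2b^{r+2s-2}).$$

The second integral is $O_P(h^2B^rb^{2s-1})$ by (4.14), which is smaller.

To compare these bounds with (4.13), put $\nu=q-2$. The hypotheses give $2s\ge\nu$ and $d>2\nu$. Therefore

$$2(\nu+s)(d+\nu+2)-3\nu(d+2s)=(d-2\nu)(2s-\nu)+4(\nu+s)>0.$$

This says that

$$\frac{r+2s-2}{d+2s}>\frac{3(q-2)}{2(d+q)},$$

so $b^{r+2s-2}=o(\ell_1^{q-2})$. The first two integrals in (4.16) are thus $o_P(n^{-1/2})$.

For the third integral take $t=\max(r-2,0)$, so that $t\le s$. Leibniz's rule, (4.6), (4.14) and $B\le b$ give $\|v\|_{C^t}=O_P(h^2B^{r-t-1})$. By (4.4), the integral is $O_P(h^2\ell^{q-2}B)$ if $r\ge2$, and $O_P(h^2\ell^{q-1})$ if $r=1$. Both are $o_P(n^{-1/2})$ by (4.13).

The result follows from (4.10), (4.13) and Lemma 2.1. ∎

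**PROOF OF THEOREM 2.1.** Valid schemes satisfy (C), by Lemma 2.1.

Part (a) follows from Theorem 4.1 and Proposition 3.1(i).

In part (b) we have $\gamma_1>1/d$. Apply Theorem 4.3 with $\alpha=\gamma_1$, and Corollary 3.1 with $k=1$.

For part (c), use Theorem 4.2, and Corollary 3.1 with arbitrarily large even $k$.

When $d=2q$, the relevant exponents all equal $1/d$. Part (d) then follows from Theorems 4.2 and 4.3 and Proposition 3.1(i). ∎

## 5. Examples and final comments

### 5.1 Three times differentiable influence functions

For $r=3$, the critical exponents on the torus are as follows.

| Densities | Low dimension | High dimension |
|---|---|---|
| arbitrary | $1/4$ | $1/4$ |
| positive, continuous | $1/6$ for $d\le6$ | $\frac14-\frac1{2d}$ for $d>6$ |
| positive, $C^1$ | $1/8$ for $d\le8$ | $\frac14-\frac3{2d+8}$ for $d>8$ |
| positive, $C^2$ | $1/10$ for $d\le10$ | $\frac14-\frac9{4d+20}$ for $d>10$ |

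The first row combines Proposition 3.1(ii) with the choice $Q_n=P_n$, for which $|\beta_n(\Psi)|\le\|\Psi_h-\Psi\|_\infty=O(h^2)$. In the other rows, the exponent of Cuevas and Romo can be improved in every dimension, but the best possible gain is of order $1/d$.

In high dimension, derivatives of $f$ and of $\Psi$ are no longer interchangeable. The pairs $(r,s)=(4,0)$ and $(3,1)$ have the same exponent for $d\le8$. For $d>8$ their exponents are $\frac14-\frac1d$ and $\frac14-\frac3{2d+8}$, so the second pair permits more smoothing.

### 5.2 Euclidean data

The necessary conditions on $h$ carry over to $\mathbb R^d$. Fix a smooth density $\omega$ on $\mathbb R^d$ with $\sum_{z\in\mathbb Z^d}\omega(x+z)=1$. Lift each observation $X_i\in[0,1)^d$ independently to $X_i+z$ with probability $\omega(X_i+z)$. The lifted sample has density $f\omega$.

Apply a scheme on $\mathbb R^d$ to this sample and reduce the resulting law modulo one. This gives a scheme on $\mathbb T$ with the same bandwidth and the same $\beta_n(\Psi)$ for periodic $\Psi$. Proposition 3.1 and Corollary 3.1 therefore apply to any Euclidean model containing the corresponding densities $f\omega$. The constructions of Section 4 use a positive lower bound for the density, and we claim them only on the torus.

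### 5.3 Scope and remaining cases

Our results concern centering at $P_n\Psi$, as in (1.1). Centering at $\hat P_n\Psi$ removes $\beta_n$ from the bootstrap statistic. The lower bounds then apply only if $\hat P_n\Psi$ is itself required to be root-$n$ consistent.

We have not determined the critical exponent when $d\ge2q$ and $1\le s<r-2$, a case that arises only for $r\ge4$. The formula in Theorem 2.1(b) cannot hold throughout that range. For example, if $r=7$, $s=1$ and $d>118$, then $\gamma_2>\gamma_1$, and Corollary 3.1 excludes the bandwidth $n^{-\gamma_1}$. The logarithmic factor in part (a) and the subpolynomial factors in parts (c) and (d) also remain undetermined.
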